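# Inception with Memory: Near-Optimal Misinformation Attacks on Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inception attacks, in which one player of a Markov game lies about its reward function to steer the other. McMahan et al. (2024) state that backward induction finds the best such attack among fake rewards with a dominant policy. We show that this fails at horizon two, and that at horizon three no multiplicative approximation is possible unless P = NP. We then show that a little memory removes the obstacle. For every Markov game, we compute in polynomial time a finite-memory fake reward within $\epsilon$ of the best dominant-policy attack, Markov or not. Against a victim who expects maximin play, we come within $\epsilon$ of the best value attainable with any fake reward and any beliefs. This takes polynomially many linear programs, and polynomial time for each fixed horizon. For normal-form games we solve the unrestricted problem exactly.

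## 1 Introduction

An agent that plans against an opponent needs a model of the opponent's goals, and the opponent may be able to corrupt that model. McMahan et al. (2024) formalize this threat as *inception*. An attacker announces a fake reward function $R_2^\dagger$. The victim infers how the attacker will behave and responds robustly. The attacker then exploits the response under its true rewards.

Their main result (Theorem 3) concerns fake rewards with a strictly dominant Markov policy. It states that a polynomial-time backward induction attains the optimal value $\hat V_2$ of this class. They leave the optimum over all fake rewards unsolved.

The difficulty is that a lie about a late stage also changes what the victim expects to earn there, and therefore what it does earlier. Their induction ignores this effect, and the theorem is false as stated (Example 3).

**Our Contributions.** We replace that theorem by guarantees against larger classes of attacks.

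1. *Dominant attacks.* In time polynomial in the game and $1/\epsilon$, we compute a finite-memory attack within $\epsilon$ of the best history-dependent dominant attack (Theorem 5a). Its value is at least $\hat V_2-\epsilon$, and it can be $1$ when $\hat V_2=0$.
2. *Unrestricted attacks.* Against a victim who expects maximin play, the same algorithm competes with all fake rewards and all beliefs (Theorem 5b). We obtain exactly optimal Markov attacks for normal-form games and for games whose transitions ignore the victim (Theorems 3 and 4).
3. *Lower bounds.* Unless P = NP, neither the memory nor the loss of $\epsilon$ can be removed in general (Theorems 1 and 2).

The main step is a structural fact about the victim's ties. Any belief can be replaced by one that either makes a single action strictly best or leaves one of a few ties that can be listed in advance. This holds even when beliefs are sets and ties are broken against the attacker.

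### 1.1 Related Work

**Payoff Manipulation.** Gan et al. (2019), Birmpas et al. (2020) and Chen et al. (2022) study a follower who misreports its payoffs to a Stackelberg leader. That follower must act according to its report, whereas an inception attacker need not. Our model, and the reduction from fake rewards to fake policies, come from McMahan et al. (2024). Rewards with finite memory are known as reward machines (Toro Icarte et al., 2018). Najib and Perelli (2024) use them for equilibrium design.

**Commitment in Sequential Games.** We borrow several tools from this literature.

- Maximal punishment of deviations goes back to Abreu (1988).
- Letchford and Conitzer (2010) and Zhang et al. (2023) track trade-off curves between the players' values.
- Bošanský et al. (2017) give knapsack reductions, and approximation schemes for turn-based trees with chance. Those schemes are the closest relatives of our table.
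- Dibangoye et al. (2025) note that backward induction fails for commitment. They prove NP-hardness for deterministic memoryless leaders with an opt-out gadget like ours.
- Classes of payoff-equivalent responses appear in von Stengel and Zamir (2010).

These results assume that the announced policy is the one played, so they do not apply directly. Our algorithm also handles simultaneous moves, set-valued beliefs and adversarial ties.

### 1.2 Notations

**Normal-form Games.** The victim chooses a row and the attacker a column of $A,B\in\mathbb R^{n\times m}$, their respective reward matrices. We write $A_k$ for row $k$ as a vector, $B_J$ for the rows in $J$, and $\Delta(\cdot)$ for a probability simplex. Let
$$BR_A(y):=\arg\max_k\,(Ay)_k,\qquad \operatorname{val}(B_J):=\max_{z\in\Delta(m)}\min_{k\in J}\,(Bz)_k .$$
Inequalities between vectors or matrices are entrywise.

**Markov Games.** A game $G=(S,\mathcal A,R,P,H,\mu)$ has states $S$, joint actions $[n]\times[m]$, rewards $R$, transitions $P$, horizon $H$ and initial distribution $\mu$. The data are rational and listed for each step, with total length $|G|$. We normalize $R_1\in[-1,1]$ and $R_2\in[0,1]$. A *history* at stage $(h,s)$ is a sequence $\tau=(s_1,a_1,b_1,\dots,s_h)$ with $s_h=s$. When the stage is clear, $R_i$ is its reward matrix, and $Pv$ is the matrix with entries $\sum_{s'}P(s'\mid a,b)v(s')$.

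## 2 Inception

**Beliefs and Memory.** A *belief system* $Y$ assigns to each history a nonempty compact convex set $Y_\tau\subseteq\Delta(m)$ of attacker actions that the victim considers possible. It is *Markov* if $Y_\tau$ depends only on the stage. A *fake policy* $\sigma$ is a belief system whose sets are singletons.

A *memory* is a finite set of nodes, each attached to a stage. It has a start node for each state and a successor for each node and triple $(a,b,s')$. The nodes are the states of a Markov game with the same dynamics and true rewards as $G$. A *finite-memory* reward or policy is a Markov one in this game, and the victim forms its beliefs there.

**Assumption 1 (Common Rationality).** If the fake reward has an $\iota$-strictly dominant Markov-perfect policy, where $\iota>0$ is fixed, then the victim's belief is that policy.

This is Assumption 4 of McMahan et al. To go beyond dominant policies we must specify the victim further.

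**Example 1 (Maximin Belief).** The victim expects a Markov-perfect security policy for $R_2^\dagger$. Thus $Y_\tau$ is the set of maximin actions of the corresponding stage game. This is one of the rational beliefs listed by McMahan et al.

**Example 2 (Approximate Nash Belief).** In a normal-form game, the victim fixes a tolerance $\kappa>0$. It considers possible every attacker strategy that occurs in a $\kappa$-Nash equilibrium of the announced game.

### 2.1 Game Outcomes for Fixed Beliefs

**Assumption 2 (Worst-Case Rationality).** At every history, each player maximizes its worst-case value.

Fix $Y$. Let $u_\tau$ be the value the victim believes it can secure, and let $w_\tau$ be the value the attacker can truly secure. Both vanish after step $H$, and
$$A_\tau(a,b)=R_1(a,b)+\sum_{s'}P(s'\mid a,b)\,u_{\tau abs'},\qquad B_\tau(a,b)=R_2(a,b)+\sum_{s'}P(s'\mid a,b)\,w_{\tau abs'},$$
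$$u_\tau=\max_{x\in\Delta(n)}\min_{y\in Y_\tau}x^\top A_\tau y,\qquad w_\tau=\max_{z\in\Delta(m)}\min_{x\in X_\tau}x^\top B_\tau z. \tag{1}$$
Here $X_\tau$ is the set of maximizers defining $u_\tau$. The value of the attack is $W(Y):=\sum_s\mu(s)w_{(s)}$.

For Markov beliefs, (1) is the recursion used by the algorithms of McMahan et al. As in their model, the victim never revises its belief system. Their definitions can also be read *ex ante*, requiring optimality only from $\mu$. Example 3 and Theorem 1 hold under that reading too.

### 2.2 Inception Attacks

**Definition 1 (Benchmarks).** Each entry is the supremum of $W$ over the indicated class.

| | Markov | History-dependent |
|---|---|---|
| Deterministic fake policies | $\mathrm{Dom}$ | $\mathrm{Dom}^+$ |
| All belief systems | $\mathrm{Opt}$ | $\mathrm{Opt}^+$ |

The value $\hat V_2$ is $\mathrm{Dom}$, the smallest of the four. The largest, $\mathrm{Opt}^+$, bounds every attack, however the victim maps rewards to belief systems.

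**Lemma 1 (Reward Design).** *Given a finite-memory fake policy $\sigma$, a fake reward on the same memory that induces the belief $\sigma$ can be computed in polynomial time if*

*(a) $\sigma$ is deterministic and Assumption 1 holds, or*

*(b) each mixed action of $\sigma$ has support at most $n$ and the victim has the maximin belief.*

In the next two examples, the victim first chooses *In* or *Out*, and *In* pays the attacker $1$. Throughout the paper, unspecified rewards are zero, and play "ends" by entering an absorbing state with zero rewards.

**Example 3 (Backward Induction Fails).** *Out* pays the victim $1/2$ and ends play. *In* leads to this final stage, with payoffs listed as (victim, attacker).

| | L | R |
|---|---|---|
| U | 1, 0 | 0, 0 |
| D | 0, 1 | 1/4, 1 |

Algorithm 3 of McMahan et al. fakes R here, since R induces D and earns the attacker $1$ in this stage. The victim then values *In* at $1/4$ and chooses *Out*, so the attack is worth $0$. Faking L induces *In* and is worth $1$. This contradicts their Lemma 5 and Theorem 3.

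**Example 4 (Memory Helps).** *Out* pays the victim $1/2$, and both choices lead to the same final state. There the attacker's action decides whether the victim receives $0$ or $1$. Every Markov belief induces *Out*, so $\mathrm{Opt}=0$. Announcing $1$ after *In* and $0$ after *Out* gives $\mathrm{Dom}^+=1$.

Example 3 cannot be fixed by a better Markov algorithm.

**Theorem 1.** *It is NP-hard to distinguish $\mathrm{Dom}=1$ from $\mathrm{Opt}=0$. This holds even with $H=3$, $n=m=2$, one initial state, and transitions that ignore the attacker. Unless P = NP, no polynomial-time algorithm finds a Markov fake policy of positive value whenever $\mathrm{Dom}=1$.*

Memory does not make exact optimization easy either.

**Theorem 2.** *Computing any of the four benchmarks is NP-hard, even with $H=n=m=2$. So is finding a finite-memory fake policy of value at least $\mathrm{Dom}$.*

## 3 Efficient Inception Algorithms

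We first determine what arbitrary beliefs can achieve in one stage, and then use the answer in a dynamic program.

### 3.1 Normal-form Games

Call $J\subseteq[n]$ an *exposed class* of $A$ if its rows are identical and $J=BR_A(y)$ for some $y$. The same equality then holds near $y$, so we may take $y$ to have full support. There are at most $n$ exposed classes.

**Lemma 2 (Belief Reduction).** *Let $u,w$ be given by (1) for matrices $A,B$ and a belief set $Y$. There are an exposed class $J$ and a point $y^*\in Y$ with*
$$J\subseteq BR_A(y^*),\qquad u=\max_k\,(Ay^*)_k,\qquad w\le\operatorname{val}(B_J).$$

**Theorem 3.** *In a normal-form game, $\mathrm{Opt}=\max_J\operatorname{val}(B_J)$, where $J$ ranges over the exposed classes of $A$. A fake reward attaining $\mathrm{Opt}$ can be computed in polynomial time for the maximin belief, and for the approximate Nash belief with any rational $\kappa>0$.*

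For instance, let $A$ have rows $(1,0)$, $(0,1)$ and $(2/3,2/3)$, and pay the attacker $1$ on the third row only. Then $\mathrm{Dom}=0$ and $\mathrm{Opt}=1$.

### 3.2 Markov Games

Stagewise optimization is valid when the victim cannot influence the state.

**Theorem 4.** *Suppose the transitions ignore the victim's action. For the maximin belief, a Markov fake reward attaining $\mathrm{Opt}$ can be computed with polynomially many linear programs. The time is polynomial if $H$ is fixed or if no stage matrix $R_1$ has two identical rows.*

For general games we keep a table. For each target $t$ for the attacker's true value, it records how high the victim's believed value can be made. We round only the targets, so the victim's incentives stay exact. The algorithm has a *pure mode*, with $\mathcal Y=\{e_1,\dots,e_m\}$, and a *mixed mode*, with $\mathcal Y=\Delta(m)$.

**Promises and Threats.** Starting from zero at step $H+1$, define
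$$\overline A=R_1+P\overline u_{h+1},\quad \overline u_h(s)=\max_{a,b}\overline A(a,b),\qquad \underline A=R_1+P\underline u_{h+1},\quad \underline u_h(s)=\min_{y\in\mathcal Y}\max_a\,(\underline Ay)_a .$$
By induction and the minimax theorem, every belief system with $Y_\tau\subseteq\mathcal Y$ for all $\tau$ satisfies
$$\underline A\le A_\tau\le\overline A. \tag{2}$$
Each stage has a *promise node*, which announces a column containing a largest entry of $\overline A$. It also has a *threat node*, which announces a minimizing $y$ of support at most $n$. Promise nodes lead only to promise nodes, and threat nodes only to threat nodes. Their believed values are therefore $\overline u$ and $\underline u$.

**Moves.** Let $\delta:=1/\lceil H(|S|+1)/\epsilon\rceil$ and $\Gamma:=\{0,\delta,\dots,H\}$, and let $\lfloor\cdot\rfloor_\delta$ round down to a multiple of $\delta$. We build sets $T_h(s)\subseteq\Gamma$. Each $t\in T_h(s)$ has a node $(h,s,t)$ and an entry $U_h(s,t)$. Write $t_h^+(s):=\max T_h(s)$.

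A *move* at $(h,s)$ has a set $I$ of intended victim actions, a leading action $i\in I$, an advertised row $c\in\mathbb R^m$ and a gain $g$. Victim actions outside $I$ lead to threat nodes. There are two kinds of move.

*Lures.* For $i\in[n]$, $j\in[m]$ and $r\in\Gamma$, choose $t_{s'}\in T_{h+1}(s')$, if possible, to
$$\text{maximize }\sum_{s'}P(s'\mid i,j)\,U_{h+1}(s',t_{s'})\quad\text{subject to}\quad\sum_{s'}\lfloor P(s'\mid i,j)\,t_{s'}\rfloor_\delta=r. \tag{3}$$

- Set $I=\{i\}$ and $g=R_2(i,j)+r$.
- Let $c_j$ be $R_1(i,j)$ plus the optimum of (3), and let $c_b=\overline A(i,b)$ for $b\ne j$.
- The triple $(i,j,s')$ leads to $(h+1,s',t_{s'})$. The pairs $(i,b)$ with $b\neq j$ lead to promise nodes.
- The attacker truly plays $j$, so the promises are never tested.

*Ties.* Let $I$ be a maximal set of identical rows of $\underline A$, or a set $BR_{\underline A}(e_b)$, and let $i\in I$.

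- Set $c=\underline A_i$ and $g=\operatorname{val}(B^+_I)$, where $B^+:=R_2+Pt^+_{h+1}$.
- Every triple $(a,b,s')$ with $a\in I$ leads to $(h+1,s',t^+_{h+1}(s'))$.
- The attacker truly plays a strategy attaining $\operatorname{val}(B_I^+)$.

The *slack* and *worth* of a move are
$$\operatorname{sl}(y):=\min\big(\{1\}\cup\{c^\top y-(\underline Ay)_k:k\notin I\}\big),\qquad \Phi:=\sup\{c^\top y: y\in\mathcal Y,\ \operatorname{sl}(y)>0\}.$$
A move is *admissible* if some $y\in\mathcal Y$ has positive slack. Ties on $BR_{\underline A}(e_b)$ always are, so the sets $T_h(s)$ below are nonempty.

**Algorithm 1: Inception with Memory**

1. Set $T_{H+1}(s)=\{0\}$ and $U_{H+1}(s,0)=0$ for all $s$.
2. For $h=H$ down to $1$, each $s\in S$ and each $t\in\Gamma$, consider the admissible moves with $g\ge t$. If there are any, put $t$ in $T_h(s)$ and assign one of largest worth to node $(h,s,t)$. Let $U_h(s,t)$ be that worth.
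3. Choose the fake action of each node $(h,s,t)$ from its move.
   - *Pure mode:* take a $y$ attaining $\Phi$.
   - *Mixed mode:* let $\beta\in(0,1]$ be the least value of $\max_y\operatorname{sl}(y)$ over all assigned moves, and let $\lambda_h:=(\beta/(8H))^h$. Take a vertex of $\{y\in\Delta(m):\operatorname{sl}(y)\ge\lambda_h\beta\}$ that maximizes $c^\top y$.
4. Use $(1,s,t_1^+(s))$ as the start node for $s$. Return the fake policy $\sigma$, its reward from Lemma 1, and the true policy.

The table dominates every competing attack, and its targets are really achieved. Let $E_h:=(H-h+1)(|S|+1)\delta$.

**Lemma 3 (Completeness).** *Let $Y$ be a belief system whose sets lie in $\mathcal Y$. For each history $\tau$ at $(h,s)$, some $t\in T_h(s)$ has $t\ge w_\tau-E_h$ and $U_h(s,t)\ge u_\tau$.*

**Lemma 4 (Soundness).** *If the victim believes $\sigma$, the returned true policy secures at least $t$ from node $(h,s,t)$.*

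For the last part of the main theorem, define $W^\gamma(\sigma)$ as in (1), but with $X_\tau$ enlarged to all mixtures of actions whose believed value is within $\gamma$ of the best. Let $\mathrm{Opt}^\gamma$ be its supremum over all fake policies.

**Theorem 5.** *For every Markov game and $\epsilon\in(0,1]$, Algorithm 1 returns a fake reward with $O(H^3|S|^2/\epsilon)$ memory nodes and the following guarantees.*

*(a) In pure mode, under Assumption 1, the value is at least $\mathrm{Dom}^+-\epsilon$. The time is $\operatorname{poly}(|G|,1/\epsilon)$.*

*(b) In mixed mode, for the maximin belief, the value is at least $\mathrm{Opt}^+-\epsilon$. The algorithm uses $\operatorname{poly}(|G|,1/\epsilon)$ arithmetic operations and linear programs, each with $O(n+m)$ variables and constraints. The time is $\operatorname{poly}(|G|,1/\epsilon)$ for each fixed $H$.*

*(c) For arbitrary $H$ and $\gamma\in(0,1]$, a rounded version of the mixed mode achieves $\mathrm{Opt}^\gamma-\epsilon$ for the maximin belief in time $\operatorname{poly}(|G|,1/\epsilon,\log(1/\gamma))$. For each game, $\mathrm{Opt}^\gamma=\mathrm{Opt}^+$ once $\gamma$ is small enough.*

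**Remark 1 (Precision).** We do not prove a polynomial bit bound in (b) when $H$ grows. Such a bound would also decide exactly whether a finite-horizon zero-sum Markov game has value below a given $\theta$. To see this, let *In* pay the victim $\theta$ and the attacker $1$ and end play, and let *Out* enter the given game. Then $\mathrm{Opt}^+$ is $1$ if the value is below $\theta$, and $0$ otherwise.

## 4 Conclusions

Optimal Markov inception attacks are inapproximable, but this does not protect a victim who accepts rewards with memory. Against such a victim, an efficient attacker comes within $\epsilon$ of every dominant attack. If the victim expects maximin play, the dominance restriction can be dropped as well. For victims who expect exact Nash play, our guarantee is that of Theorem 5a, and the unrestricted problem remains open.

**Broader Impact Statement.** These results are theoretical. They suggest that a system should be especially wary of unverified opponent models that depend on its own past actions.

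## A Extended Preliminaries

We use the following standard facts.

- Independent Set and Knapsack are NP-hard.
- A bilinear function on a product of nonempty compact convex sets has a saddle point. Every maximin strategy is a best response to every minimax strategy.
- An optimal vertex of a linear program over a polytope can be found in polynomial time.
- A vertex of a polytope cut from $\Delta(m)$ by at most $n-1$ inequalities has support at most $n$. In a zero-sum game with $n$ rows, a basic optimal column strategy also has support at most $n$.

## B Proofs for Section 2

### B.1 Proof of Lemma 1

(a) At step $h$, pay $\iota2^{H-h}$ for the action prescribed by $\sigma$ and $0$ for any other. All later rewards total between $0$ and $\iota(2^{H-h}-1)$. So the prescribed action wins by at least $\iota$, whatever the victim does and however play continues.

(b) At a node with mixed action $y$, choose a surjection $\phi:[n]\to\operatorname{supp}(y)$. Pay $1/y_b$ at $(a,b)$ if $b=\phi(a)$, and $0$ otherwise. A mixed action $z$ secures the immediate reward $\min_{b\in\operatorname{supp}(y)}z_b/y_b$. This is at most $1$, with equality only for $z=y$.

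By backward induction, every node at step $h$ has security value $H-h+1$. Continuation values therefore add a constant to each stage matrix, and $y$ is its unique maximin action. ∎

### B.2 Proof of Theorem 1

Take a graph $(V,E)$ with independence number $\alpha$, and an integer $1\le k\le|V|$. Write $x^+=\max(x,0)$. For $z\in[-1,1]^V$ let
$$F(z):=\sum_{v\in V}z_v^+-\sum_{vv'\in E}(z_v+z_{v'})^+ .$$
Let $T=\{v:z_v>0\}$, and let $d_T(v)$ count the neighbors of $v$ in $T$. Dropping the edges not contained in $T$ gives
$$F(z)\le\sum_{v\in T}z_v(1-d_T(v))\le|\{v\in T:d_T(v)=0\}|\le\alpha .$$
Equality holds when $z$ is $1$ on a maximum independent set and $-1$ elsewhere.

Let $M=|V|+2|E|$, and build the following game. Any unassigned probability ends play.

1. *In* pays the attacker $1$ and moves to each vertex's test state with probability $1/M$. *Out* pays the victim $(k-\frac12)/M$ and moves to each edge's test state with probability $2/M$.
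2. At a test state, the victim ends play or continues. Continuing from vertex $v$ leads to the payout state of $v$. Continuing from an edge leads to the payout state of a uniformly random endpoint.
3. At a payout state, the attacker's action decides whether the victim receives $1$ or $-1$.

Fix a Markov belief system, and let $z_v$ be the believed value of the payout state of $v$. The test states are worth $z_v^+$ and $(z_v+z_{v'})^+/2$. Hence the believed advantage of *In* over *Out* is $(F(z)-k+\frac12)/M$.

If $\alpha\ge k$, a deterministic fake policy makes this positive, so $\mathrm{Dom}=1$. If $\alpha<k$, it is always negative, so $\mathrm{Opt}=0$. Since $F$ can be evaluated for any given Markov fake policy, the search claim follows.

Now consider the ex ante reading, with an arbitrary set of Markov attacker policies as the belief. The case $\alpha\ge k$ is unchanged. The victim's value is linear in its occupancy measure and affine in $z$. By the minimax theorem, all of its maximin policies best respond to some $z^*\in[-1,1]^V$. If $\alpha<k$, they all choose *Out*. ∎

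### B.3 Proof of Theorem 2

Take $N$ items with positive integer sizes $\ell_k$, rational profits $p_k\in(0,1]$, and an integer capacity $0\le C<\sum_k\ell_k$. Put $M=2\sum_k\ell_k$ and $\theta=1-(C+\frac12)/(NM)>0$.

At the start, *Out* pays the victim $\theta$ and ends play. The pair $(\textit{In},2)$ ends play, and $(\textit{In},1)$ moves to a uniformly random item. At item $k$ the victim has two actions:

- *Give* pays the victim $1-\ell_k/M$ and the attacker $p_k$.
- *Keep* pays the victim $1$ against attacker action 1 and $0$ against action 2.

Fix any belief system. Let $T$ be the set of items at which *Give* is the victim's only maximin strategy after $(\textit{In},1)$. On $T$ we have $(u,w)=(1-\ell_k/M,\,p_k)$. The victim's worst-case payoff at an item is linear in its strategy, so outside $T$ the action *Keep* is maximin. There $u\le1$ and $w=0$.

If $\ell(T)>C$, then *Out* strictly dominates *In*, and $W=0$. Otherwise $W\le p(T)/N$.

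Conversely, let $\ell(T)\le C$. Fake action 2 on $T$ and action 1 everywhere else. Then *In* is believed to be worth $1-\ell(T)/(NM)>\theta$, so $W=p(T)/N$.

All four benchmarks thus equal the knapsack optimum divided by $N$. An optimal packing can be read from any fake policy attaining that value. ∎

## C Proofs for Section 3.1

### C.1 Proof of Lemma 2

Let $X$ be the victim's maximin set. By the minimax theorem, some $y^*\in Y$ has $u=\max_k(Ay^*)_k$, and every $x\in X$ is supported on $BR_A(y^*)$.

The polyhedron $\mathcal P=\operatorname{conv}\{A_1,\dots,A_n\}-\mathbb R^m_{\ge0}$ contains no line. So each of its points lies below a convex combination of its vertices. Each vertex is a row of $A$ and is the unique maximizer over $\mathcal P$ of some linear functional. Uniqueness forces that functional to be strictly positive, so it can be scaled into $\Delta(m)$. The rows equal to a given vertex therefore form an exposed class. Write $q_J$ for the common row of such a class $J$.

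Take $x\in X$ and convex weights $p_J$ with $A^\top x\le\sum_Jp_Jq_J$. By the minimax theorem, choose $x_J\in\Delta(J)$ with $\max_zx_J^\top Bz=\operatorname{val}(B_J)$. Put $x'=\sum_Jp_Jx_J$. Then $A^\top x'\ge A^\top x$, so $x'\in X$, and
$$w\le\max_z\,x'^\top Bz\le\sum_Jp_J\operatorname{val}(B_J).$$
Some $J$ with $p_J>0$ thus has $\operatorname{val}(B_J)\ge w$. Since $x'$ is supported on $BR_A(y^*)$ and the rows of $J$ are identical, $J\subseteq BR_A(y^*)$. ∎

### C.2 Proof of Theorem 3

Lemma 2 gives the upper bound. For each maximal set $J$ of identical rows, with common row $q$, maximize $\beta\le1$ over $y\in\Delta(m)$ subject to $(q-A_k)^\top y\ge\beta$ for all $k\notin J$. The class is exposed exactly when the optimum is positive. Select an exposed class with the largest $\operatorname{val}(B_J)$. It suffices to make $X=\Delta(J)$.

*Maximin belief.* Fix $\beta$ at its optimum and take a vertex $y$ of the feasible set. It has support at most $n$, and $BR_A(y)=J$. Apply Lemma 1(b).

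*Approximate Nash belief.* Mix this $y$ with the uniform distribution, giving the latter weight $\beta/4$. The result $y^\circ$ has full support, and $BR_A(y^\circ)=J$. If $q$ is constant, announce $B^\dagger=0$. Otherwise announce
$$B^\dagger(a,b)=\frac{\kappa\,q_b}{\max_jq_j-q^\top y^\circ}.$$
This reward ignores the victim's action. So $y$ occurs in a $\kappa$-Nash equilibrium exactly when it is $\kappa$-optimal for $B^\dagger$. In both cases the belief set is $\{y:q^\top y\ge q^\top y^\circ\}$.

Every $x\in\Delta(J)$ secures $q^\top y^\circ$ against this set. Every other $x$ earns strictly less against $y^\circ$. Hence $X=\Delta(J)$. ∎

## D Proofs for Section 3.2

### D.1 Proof of Theorem 4

Under a Markov belief system, $A_\tau$ is obtained from $R_1$ by adding the same vector to every row. So the two matrices have the same best responses and the same exposed classes. Define $w^*_{H+1}=0$ and
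$$w_h^*(s)=\max_J\operatorname{val}\big((R_2+Pw^*_{h+1})_J\big),$$
where $J$ ranges over the exposed classes of $R_1$. Lemma 2 and induction give $w_\tau\le w_h^*(s)$ for every Markov belief system.

At each stage, choose $y$ of support at most $n$ with $BR_{R_1}(y)$ equal to a maximizing class, as in C.2. This fake policy attains $w^*$, and Lemma 1(b) installs it.

Bit lengths grow by at most a polynomial factor per step, which settles fixed $H$. Without identical rows, each $\operatorname{val}$ is a maximum of matrix entries. Then $w_h^*$ has denominator dividing $D^{H-h+1}$, where $D$ is a common denominator of the input. ∎

### D.2 Proof of Lemma 3

We use backward induction, and step $H+1$ is trivial. Fix $\tau$ and drop it from the notation. Gains at step $h$ lie in $[0,H-h+1]$. It suffices to find an admissible move with
$$\Phi\ge u\qquad\text{and}\qquad g\ge w-E_{h+1}-|S|\delta, \tag{4}$$
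because $t=\lfloor g\rfloor_\delta$ then has the required properties.

Suppose $J$ is a set with $w\le\operatorname{val}(B_J)$. The induction hypothesis has two consequences.

**(L)** *For each $i\in J$, some lure with leading action $i$ has $c\ge A_i$ and meets the gain bound in (4).* Choose $j$ maximizing $B(i,j)$, so that $B(i,j)\ge w$. Apply the hypothesis to the histories $\tau ijs'$ to get targets $t_{s'}$. Let $r=\sum_{s'}\lfloor P(s'\mid i,j)t_{s'}\rfloor_\delta$. Then $g\ge B(i,j)-E_{h+1}-|S|\delta$. These targets are feasible in (3), so $c_j\ge A(i,j)$. The other coordinates follow from (2).

**(T)** *Every tie with $I\subseteq J$ meets the gain bound in (4).* The hypothesis gives $B^+\ge B-E_{h+1}$, and $\operatorname{val}(B_I)\ge\operatorname{val}(B_J)\ge w$.

*Pure mode.* Here $Y=\{e_b\}$ for some $b$. Let $J=BR_A(e_b)$, so that $w=\operatorname{val}(B_J)$. By (2), $u\ge\max_k\underline A(k,b)$.

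- If the inequality is strict, take a lure from (L). It has $c_b\ge u$, so its slack at $e_b$ is positive and $\Phi\ge u$.
- Otherwise let $I=BR_{\underline A}(e_b)$. Each $k\in I$ has $A(k,b)\ge\underline A(k,b)=u$, so $I\subseteq J$. A tie on $I$ has $c_b=u$ and positive slack at $e_b$. Apply (T).

*Mixed mode.* Take $J$ and $y^*$ from Lemma 2, and let $q$ be the common row of $J$. Choose $y^\circ$ of full support with $BR_A(y^\circ)=J$. For $\eta\in(0,1]$ put $y_\eta=(1-\eta)y^*+\eta y^\circ$. Then $y_\eta$ has full support, $BR_A(y_\eta)=J$, and $q^\top y_\eta\to u$ as $\eta\to0$.

Let $I=\{k:\underline A_k=q\}$. For $k\notin J$ we have
$$(\underline Ay_\eta)_k\le(Ay_\eta)_k<q^\top y_\eta,$$
so $I\subseteq J$. For $k\in J\setminus I$ we have $\underline A_k\le q$ and $\underline A_k\ne q$, so full support again gives a strict inequality. Thus
$$(\underline Ay_\eta)_k<q^\top y_\eta\qquad\text{for all }k\notin I. \tag{5}$$

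- If $I$ is empty, take a lure from (L). It has $c\ge q$.
- Otherwise $I$ is a maximal set of identical rows of $\underline A$. A tie on $I$ has $c=q$, and (T) applies.

In either case, (5) gives positive slack at every $y_\eta$. Letting $\eta\to0$ gives $\Phi\ge u$. ∎

### D.3 Proof of Lemma 4

Let $\zeta_h=0$ in pure mode and $\zeta_h=4H\lambda_h$ in mixed mode. We prove the lemma together with the claim
$$u_\omega\ge U_h(s,t)-\zeta_h\qquad\text{at each node }\omega=(h,s,t).$$
Both are trivial at step $H+1$. Let $\omega$ have move $(I,i,c,g)$ and fake action $y$.

Rows outside $I$ lead to threat nodes, so these rows of $A_\omega$ equal those of $\underline A$. Row $i$ is at least $c-\zeta_{h+1}$. For a lure this follows from the induction hypothesis, and for a tie it follows from (2).

*Pure mode.* Since $\operatorname{sl}(y)>0$, action $i$ strictly beats every action outside $I$. Also $u_\omega\ge c^\top y=\Phi$.

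*Mixed mode.* Let $y^*$ maximize $c^\top y$ subject to $\operatorname{sl}\ge0$, and let $y^\circ$ have slack at least $\beta$. Slack is concave and $\|c\|_\infty\le H$. So $(1-\lambda_h)y^*+\lambda_hy^\circ$ has slack at least $\lambda_h\beta$ and objective at least $\Phi-2H\lambda_h$. The vertex $y$ therefore exists and satisfies both bounds.

Since $\zeta_{h+1}=\lambda_h\beta/2$, action $i$ beats every action outside $I$ by at least $\lambda_h\beta/2>0$. Moreover,
$$u_\omega\ge\Phi-2H\lambda_h-\lambda_h\beta/2\ge\Phi-\zeta_h .$$

In both modes the claim holds and $X_\omega\subseteq\Delta(I)$. By induction, the true action of a lure secures
$$R_2(i,j)+\sum_{s'}P(s'\mid i,j)t_{s'}\ge g,$$
and that of a tie secures $\operatorname{val}(B_I^+)=g$. Finally, $g\ge t$. ∎

### D.4 Proof of Theorem 5(a) and (b)

For every $Y$ whose sets lie in $\mathcal Y$, Lemmas 3 and 4 give
$$W(\sigma)\ge\sum_s\mu(s)t_1^+(s)\ge W(Y)-E_1\ge W(Y)-\epsilon .$$
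In pure mode $\sigma$ is deterministic. In mixed mode its supports have size at most $n$, by Appendix A. So Lemma 1 applies. There are $O(H|S||\Gamma|)=O(H^3|S|^2/\epsilon)$ nodes.

To solve (3) for all $r$, process the states $s'$ one at a time and keep the best objective for each partial sum in $\Gamma$. This takes $O(|S||\Gamma|^2)$ operations. Each stage has polynomially many moves.

In pure mode, $\Phi$ is found by inspecting $m$ columns. Let $D$ be a common denominator of the input. By induction, $\overline u_h$, $\underline u_h$ and $U_h$ are multiples of $D^{-(H-h+1)}$ of magnitude at most $H$. The entries of $B^+$ are multiples of $\delta/D$. All numbers thus have polynomial length, which proves (a).

In mixed mode, one linear program maximizes the slack. If the maximum is positive, concavity gives $\Phi=\max\{c^\top y:\operatorname{sl}(y)\ge0\}$, which is a second linear program. Bit lengths grow by at most a polynomial factor for each $h$, and once more in step 3. This proves (b). ∎

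### D.5 Proof of Theorem 5(c)

By (b), $\mathrm{Opt}^+$ is the supremum of $W$ over fake policies. For a fake policy, $W$ depends only on the best-response sets at the finitely many histories, so the supremum is attained. For a maximizer and small enough $\gamma$, the near-best actions are exactly the best ones. Since $W^\gamma\le W$ always, $\mathrm{Opt}^\gamma=\mathrm{Opt}^+$ for such $\gamma$.

Decreasing $\gamma$ only raises the benchmark, so assume $1/\gamma$ is an integer. Put
$$\rho=\frac{\gamma}{4H},\qquad\eta=\frac{\rho}{2mH},\qquad\xi=\frac{\eta\rho}{4n^2}\le\frac\rho8 .$$
Modify the mixed mode as follows.

1. In the recursion for $\underline u$, round up to a multiple of $\xi/H$ at each step. Use the resulting matrices $\tilde A$ for threats and slacks. Then $\underline A\le\tilde A\le\underline A+\xi$, and $\tilde A$ has entries in $[-H,H]$.
2. Use one tie for each $i$, with $I=\{k:\|\tilde A_k-\tilde A_i\|_\infty\le\rho\}$ and $c=\tilde A_i-\xi\mathbf 1$.
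3. Call a move admissible if $\operatorname{sl}\ge\xi$ is feasible. Its fake action is a vertex maximizing $c^\top y$ under this constraint. Its worth is that maximum, rounded down to a multiple of $\xi$.

All numbers now have polynomial length, and supports still have size at most $n$.

*Soundness.* By induction, a threat node's believed value is at most its rounded value. So rows of $A_\omega$ outside $I$ are at most those of $\tilde A$. Row $i$ is at least $c$: for lures by induction, and for ties because $A_\omega\ge\underline A\ge\tilde A-\xi$. The argument of D.3 now applies with $\zeta_h=0$.

*Separation.* Fix $y\in\Delta(m)$ and let $L=\max_k(\tilde Ay)_k$. We claim that some admissible tie satisfies
$$\Phi\ge L-\rho-2\xi\qquad\text{and}\qquad(\tilde Ay)_k\ge L-3\rho\ \text{ for all }k\in I. \tag{6}$$
Draw $z$ uniformly from $[0,1]^m$. If $\|\tilde A_k-\tilde A_l\|_\infty>\rho$, condition on all coordinates of $z$ except one where the rows differ by more than $\rho$. This gives
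$$\Pr\big[\,|(\tilde A_k-\tilde A_l)^\top(y+\eta z)|<4\xi\,\big]\le\frac{8\xi}{\eta\rho}=\frac2{n^2}.$$
There are fewer than $n^2/2$ pairs, so some $z$ avoids all these events.

Put $y'=(y+\eta z)/(1+\eta\|z\|_1)$. The denominator is at most $2$, so each such pair of rows differs by at least $2\xi$ against $y'$. Also $\|y'-y\|_1\le2\eta m$, so each row's payoff changes by at most $\rho$ between $y$ and $y'$.

Take $i\in BR_{\tilde A}(y')$. Its tie has slack at least $\xi$ at $y'$, and $(\tilde Ay')_i\ge L-\rho$. This gives the first part of (6). The second follows from $(\tilde Ay)_i\ge L-2\rho$ and the definition of $I$.

*Completeness.* Fix a competing fake policy, and let $w$ and $B$ refer to the recursion for $W^\gamma$. We prove Lemma 3 with the weaker conclusion $U_h(s,t)\ge u_\tau-f_h$, where $f_h=2\rho(H-h+1)$.

At a history, let $y$ be the fake action and define $L$ as above. Let $J=\{k:(Ay)_k\ge u-\gamma\}$, so that $w=\operatorname{val}(B_J)$. Statement (T) holds as before, and (L) holds with $c\ge A_i-f_{h+1}\mathbf 1$.

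- If $u-f_{h+1}\ge L+\xi$, apply (L) to some $i\in BR_A(y)$. The lure has slack at least $\xi$ at $y$, and worth at least $u-f_{h+1}-\xi\ge u-f_h$.
- Otherwise $L>u-f_{h+1}-\xi$. The tie in (6) has worth at least $u-f_{h+1}-\rho-3\xi\ge u-f_h$. Each $k\in I$ satisfies
$$(Ay)_k\ge(\tilde Ay)_k-\xi\ge u-f_{h+1}-3\rho-2\xi\ge u-\gamma .$$
So $I\subseteq J$, and (T) applies.

This completes the induction. As in D.4, the returned attack has value at least $\mathrm{Opt}^\gamma-\epsilon$. ∎
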